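\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}

\def\rea{\mathbb{R}}
\def\call{\mathcal{L}}
\def\cals{\mathcal{S}}
\def\cala{\mathcal{A}}
\def\cald{\mathcal{D}}

\title{Exact Observation of Analytic Systems from Delayed, Intermittent Outputs:\\
A Converse Theorem for Parameter Estimation-Based Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-affine systems with delayed outputs have observers of finite order that recover the state exactly, in finite time, once the data have been exciting on a single interval. We determine which nonlinear systems share this property. We consider uniformly forward complete analytic systems of dimension at least two that satisfy the observability rank condition. The output is measured through a known gain matrix, which may vanish or lose rank, and a known bounded continuous delay with no rate restriction. An observer has finitely many states and a data window of fixed length, and obeys a mild continuity condition. We prove that exact observers exist for every ball of initial states and every excitation horizon and level {\em if and only if} the vector fields of the system generate a finite-dimensional Lie algebra. When they exist, a parameter estimation-based observer (PEBO) can be used. In this setting, therefore, no design method applies to more systems than PEBO does. For linear plants with unknown constant parameters, the criterion says that the controllable poles must not move with the parameters.
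\end{abstract}

\section{Introduction and Problem Formulation}
\label{sec1}

Measurements often reach an observer late, and they are often informative only for a while. For systems that are affine in the state, neither effect prevents exact state reconstruction. The parameter estimation-based observer (PEBO) of \citet{ORT15,ORT21} writes the state as a known function of a dynamic extension and an unknown constant vector. Combined with dynamic regressor extension and mixing (DREM) \citep{ARA17}, it recovers the state in finite time under {\em interval excitation} (IE). This was shown for linear time-varying systems with a known output delay in \citep{BOB21a}. The paper \citep{BOB21b}, which is our starting point, treats state-affine systems that also have unknown time-varying parameters. Further results for state-affine systems are given in \citep{WAN23,PYR23,ORT26}, and the solvability of the PEBO design for general nonlinear systems is studied in \citep{YI26}.

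It is natural to ask whether the structure used by PEBO is a limitation of the method or of the problem. When no PEBO is available, can some other observer of finite order still converge exactly under IE? We prove that, in the setting described next, it cannot, and we identify the systems for which the problem is solvable.

We keep the delayed measurement with time-varying gain of \citep{BOB21b} and remove the affine structure:
\begin{equation}
\label{sys}
\dot x(t)=f(x(t),u(t)),\qquad y(t)=C(t)\,h\big(x(\varphi(t))\big).
\end{equation}
Here $x(t)\in\rea^n$, $y(t)\in\rea^p$, and $u(t)$ belongs to a compact set $U\subset\rea^m$. Unknown parameters, and the states of their generators, are included in $x$. An {\em experiment} is a triple $(u,C,\varphi)$ defined on $[0,\infty)$, where $u$ and the $p\times p$ matrix $C$ are piecewise continuous, $\|C(t)\|\le1$, and $\varphi$ is continuous with
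\[
\max\{0,t-d_M\}\le\varphi(t)\le t
\]
for a given $d_M>0$. The {\em data} $(u,C,\varphi,y)$ become known to the observer as time passes. The gain $C$ may vanish or lose rank, and $\varphi$ may stay constant for a while. The model thus contains sensors that are sampled separately at irregular instants.

We write $f_u:=f(\cdot,u)$, and $Xb$ for the derivative of a function $b$ along a vector field $X$.

\begin{assum}
\label{ass1}
The map $h$ and the fields $f_u$ are real analytic on $\rea^n$, and $f$ and $\partial f/\partial x$ are continuous on $\rea^n\times U$. Solutions exist for all $t\ge0$. Those starting in a bounded set are bounded on each bounded time interval, uniformly in the input.
\end{assum}

\begin{assum}
\label{ass2}
The dimension is $n\ge2$. At some point of $\rea^n$, the differentials of the functions $f_{u_1}\cdots f_{u_r}h_i$, with $r\ge0$, $u_j\in U$ and $1\le i\le p$, have rank $n$.
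\end{assum}

The second part of Assumption \ref{ass2} is the observability rank condition of \citet{HER77}. By analyticity it then holds on an open dense set. No stability is assumed.

A converse theorem needs a wide class of observers. We say that a deterministic causal system driven by the data, with state $\chi(t)\in\rea^N$, fixed $\chi(0)$ and output $\hat x(t)$, is an {\em observer of order $N$ with window $W$} if it has two properties.
\begin{enumerate}[{\bf O1}]
\item For each $s\ge W$, the estimate $\hat x$ on $[s,\infty)$ is determined by $s$, $\chi(s)$ and the data on $[s-W,\infty)$.
\item Suppose that $C=0$ and $u$ is piecewise constant on an interval $(s_0,s]$. Fix the data on $[0,s_0]$, the function $\varphi$ and the successive values of $u$. Then $\chi(s)$, as a function of the vector of switching instants of $u$ in $(s_0,s)$, is continuous on an open dense set.
\end{enumerate}
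These properties hold for
\[
\dot\chi=F(t,\chi,u,C,\varphi,y),\qquad \hat x=K(t,\chi,u,C,\varphi,y)
\]
whenever $F$ is continuous and solutions are unique and forward complete. The map $K$ is arbitrary, and arbitrary resets of $\chi$ may be added at instants when $C\ne0$. The window allows for the delay lines in \citep{BOB21b}, whose contents can be recovered by integrating the dynamic extension backwards. Property {\bf O2} prevents the observer from writing an input history into the digits of a real number.

As in \citep{BOB21b}, the objective is exact convergence in finite time:
\begin{equation}
\label{concon}
\hat x(t)=x(t)\quad\text{for all }t\ge t_c,\text{ for some }t_c<\infty .
\end{equation}
We show that its solvability under IE is decided by
\[
\call:=\text{the real Lie algebra of vector fields generated by }\{f_u:u\in U\}.
\]
Throughout, $\dim\call$ is the dimension of $\call$ as a real vector space, not its rank at a point. Systems with $\dim\call<\infty$ are known as Lie systems \citep{LIE93}.

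The necessity proof rests on the following idea. One scalar reading confines the state to a hypersurface. While the sensor is off, the input deforms this hypersurface, and the observer must remember the result. A finite memory therefore permits only finitely many independent deformations. We prove that this restriction on hypersurfaces forces the whole algebra $\call$ to be finite-dimensional.

\section{Main Result}
\label{sec2}

A {\em ball} means a closed Euclidean ball of positive radius. We denote by $y(t;\theta)$ the output of \eqref{sys} for $x(0)=\theta$.

\begin{defn}
\label{de1}
Let $\Omega\subset\rea^n$ be a ball and let $T,\rho>0$. An experiment is {\em $(\Omega,T,\rho)$-exciting} if
\begin{equation}
\label{ie}
\int_0^T|y(t;\theta)-y(t;\theta')|^2dt\ge\rho\,|\theta-\theta'|^2\quad\text{for all }\theta,\theta'\in\Omega .
\end{equation}
An {\em exciting run} is such an experiment together with an initial state in $\Omega$. An observer is {\em exact for $(\Omega,T,\rho)$} if \eqref{concon} holds in every exciting run. The time $t_c$ may depend on the run.
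\end{defn}

For a state-affine system with linear output and regressor $\Psi$, condition \eqref{ie} is the usual IE condition $\int_0^T\Psi^\top\Psi\,dt\ge\rho I$.

\begin{defn}
\label{de2}
A {\em PEBO parametrization} on $(\Omega,T)$ consists of a compact set $\Xi\subset\rea^r$, a dynamic extension, and a map $\Pi$ analytic near $\Xi\times\Omega$, such that
\begin{equation}
\label{pebo}
\dot\xi=R(t,\xi,u),\quad\xi(0)=0,\qquad \xi(t)\in\Xi,\qquad x(t)=\Pi(\xi(t),x(0))
\end{equation}
for all inputs, all $x(0)\in\Omega$ and all $t\in[0,T]$. The map $R$ is piecewise constant in $t$, and $R$ and $\partial R/\partial\xi$ are continuous in $(\xi,u)$ for $\xi$ near $\Xi$.
\end{defn}

\begin{prop}
\label{pro1}
Under Assumptions \ref{ass1} and \ref{ass2}, the following statements are equivalent.
\begin{enumerate}[{\bf S1}]
\item There is a $W$ such that, for every ball $\Omega$ and all $T,\rho>0$, some observer of finite order with window $W$ is exact for $(\Omega,T,\rho)$.
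\item The Lie algebra $\call$ is finite-dimensional.
\item A PEBO parametrization exists on every $(\Omega,T)$.
\end{enumerate}
\end{prop}

Both directions hold in a stronger form.

\begin{prop}
\label{pro2}
Let Assumption \ref{ass1} hold, and let a PEBO parametrization on $(\Omega,T)$ be given. For all $W>d_M$ and $\rho>0$ there is an observer of finite order with window $W$, of the form $\hat x(t)=\Pi(\xi(t),\hat\theta(t))$ on $[0,T]$, with the following properties.
\begin{enumerate}[(i)]
\item If $t_c\le T$ and $x(0)$ is the only point of $\Omega$ consistent with the data on $[0,t_c]$, then \eqref{concon} holds. In particular, the observer is exact for $(\Omega,T,\rho')$ for every $\rho'>0$.
\item If the output of an $(\Omega,T,\rho)$-exciting run is corrupted by additive noise bounded at all times by $\bar v\le1$, then
$|\hat\theta(T)-x(0)|\le4\bar v\sqrt{T/\rho}$.
\end{enumerate}
\end{prop}

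\begin{prop}
\label{pro3}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $\dim\call=\infty$. For every $W\ge0$ and every nonempty open set $O\subset\rea^n$ there are a ball $\Omega_0\subset O$ and $T,\rho>0$ such that the following holds for every ball $\Omega\subset\Omega_0$ and every $N\ge1$.
\begin{enumerate}[(i)]
\item No observer of order $N$ with window $W$ is exact for $(\Omega,T,\rho)$.
\item There is an $\varepsilon>0$ such that every observer of order $N$ with window $W$, for which the continuity in {\bf O2} holds everywhere, has $|\hat x(T)-x(T)|\ge\varepsilon$ in some exciting run.
\item If $f_{u_0}=0$ for some $u_0\in U$, then every observer of order $N$ with window $W$ fails to achieve $\hat x(t)-x(t)\to0$ in some exciting run with $\varphi(t)\equiv t$.
\end{enumerate}
\end{prop}

Proposition \ref{pro2} gives {\bf S3}$\Rightarrow${\bf S1}, and Proposition \ref{pro3} gives {\bf S1}$\Rightarrow${\bf S2}. We first prove {\bf S2}$\Rightarrow${\bf S3} and Proposition \ref{pro2}. The rest of the section proves Proposition \ref{pro3}.

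\subsection{Construction of the observer}

\begin{proof}[Proof of {\bf S2}$\Rightarrow${\bf S3}]
This is the product of exponentials of \citet{WEI64}. Let $X_1,\dots,X_k$ be a basis of $\call$, and write $f_u=\sum_i\mu_i(u)X_i$. The vector $\mu(u)$ is continuous, since it is a linear function of the values of $f_u$ at finitely many points. Let $\Omega'$ be a ball that contains all trajectories from $\Omega$ on $[0,T]$. Denoting flows by exponentials, put
\[
E(\alpha,x):=e^{\alpha_1X_1}\circ\cdots\circ e^{\alpha_kX_k}(x).
\]
The flow $e^{sX}$ carries $Y\in\call$ to $e^{-s\,\mathrm{ad}X}Y\in\call$. Hence $\partial E/\partial\alpha_j=\sum_iM_{ij}(\alpha)X_i(E)$ for an analytic matrix $M$ with $M(0)=I$. Choose $\bar\alpha>0$ so that $E$ is analytic near $\{|\alpha|\le\bar\alpha\}\times\Omega'$ and $M$ is invertible for $|\alpha|\le\bar\alpha$. The solution of
\[
\dot\alpha=M(\alpha)^{-1}\mu(u),\qquad\alpha(t_0)=0,
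\]
satisfies $|\alpha|\le\bar\alpha$ during a positive time that is independent of the input. During that time $x(t)=E(\alpha(t),x(t_0))$, by uniqueness of solutions.

Divide $[0,T]$ into $J$ intervals of at most this length. Use one vector $\alpha^j$ for the $j$th interval, equal to zero before it and frozen after it. Then \eqref{pebo} holds with $\xi=(\alpha^1,\dots,\alpha^J)$ and
\[
\Pi(\xi,\cdot)=E(\alpha^J,\cdot)\circ\cdots\circ E(\alpha^1,\cdot).
\]
Let $\Xi$ be the closure of the set of values taken by $\xi$. On $\Xi\times\Omega$ all intermediate points of this composition lie in $\Omega'$, so $\Pi$ is analytic near $\Xi\times\Omega$.
\end{proof}

The parametrization turns each measurement into a nonlinear equation for $x(0)$. The next lemma, a standard type of dimension argument, bounds the number of equations that must be kept.

\begin{lem}
\label{lem1}
Let $\cala$ be a compact subset of a Euclidean space, let $\Omega$ be a ball, and let $e$ be real analytic near $\cala\times\Omega$. Put $Z(a):=\{\theta\in\Omega:e(a,\theta)=0\}$. There is a number $B$ such that, for every sequence $(a_j)$ in $\cala$, the sets $\Omega\cap Z(a_1)\cap\dots\cap Z(a_j)$, $j\ge0$, decrease strictly at most $B$ times.
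\end{lem}

\begin{proof}
We use the theorem that the structure $\rea_{\rm an,exp}$ is o-minimal and has analytic cell decomposition \citep{DRI94}. It implies that a definable family of sets is a finite union of definable families whose members are empty or connected analytic submanifolds. Also, a definable subset with empty interior in such a manifold has smaller dimension. After enlarging $\cala$ to a finite union of closed boxes, the restriction of $e$ to $\cala\times\Omega$ is definable.

We prove the following claim by induction on $d$. For each definable family $(Y_\lambda)$ of subsets of $\Omega$ of dimension at most $d$, the number of strict decreases of $Y_\lambda\cap Z(a_1)\cap\dots\cap Z(a_j)$ is bounded uniformly in $\lambda$ and $(a_j)$. The induction starts with empty sets.

A strict decrease in a finite union is a strict decrease in one of its pieces. We may thus assume that each nonempty $Y_\lambda$ is a connected analytic manifold. The first decrease replaces $Y_\lambda$ by a proper subset $Y_\lambda\cap Z(a)$. This subset has empty interior in $Y_\lambda$ by analyticity, so its dimension is less than $d$. Such subsets form a definable family indexed by $(\lambda,a)$, and the induction hypothesis bounds the number of later decreases. The lemma is the case $Y_\lambda=\Omega$.
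\end{proof}

\begin{proof}[Proof of Proposition \ref{pro2}]
{\em The regression.} With $\theta=x(0)$, each $s\in[0,T]$ gives the equation
\[
y(s)=H(a(s),\theta),\qquad a(s):=\big(\xi(\varphi(s)),C(s)\big),\qquad H\big((\xi,C),\theta\big):=Ch(\Pi(\xi,\theta)).
\]
We call $(a(s),y(s))$ a {\em pair}, and ignore pairs with $C(s)=0$. All pairs lie in a fixed compact set, also in the presence of noise bounded by $1$. Put $\gamma:=\frac12\sqrt{\rho/T}$. Partition $\Xi\times\{\|C\|\le1\}$ into finitely many cells so that, for $a$ and $a'$ in the same cell,
\begin{equation}
\label{cell}
\|\partial_\theta H(a,\theta')-\partial_\theta H(a',\theta')\|\le\gamma\quad\text{for all }\theta'\in\Omega .
\end{equation}

{\em The observer.} Divide $[0,T]$ by clock ticks into intervals of length at most $W-d_M$, with the last tick at $T$. The pairs that have arrived since the previous tick are called {\em pending}. They can be computed from the current $\xi$ and the window by integrating \eqref{pebo} backwards. The observer stores $\xi$, which is frozen after $T$, and two lists of pairs. The lists are initially empty and are updated at each tick.
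\begin{itemize}
\item The first list has one slot per cell. An empty slot receives a pending pair whose $a$ lies in its cell, if there is one.
\item For the second list, let $Z\subset\Omega$ be the solution set of its equations. As long as some pending pair would strictly reduce $Z$, one such pair is appended.
\end{itemize}
Lemma \ref{lem1}, applied to $|H(a,\theta)-y|^2$ with parameter $(a,y)$, bounds the length of the second list independently of the data. For $t\le T$, let $\hat\theta(t)$ minimize over $\theta'\in\Omega$ the supremum of $|H(a,\theta')-y|$ over the stored and pending pairs. All choices are made by fixed rules that depend only on these pairs. After time $T$, the estimate is the state of a copy of the plant started at $\hat x(T)$.

This observer has finite order and satisfies {\bf O1}. On an interval where $C=0$ the lists do not depend on the input applied in that interval, while $\xi$ and the plant copy depend continuously on its switching instants. Thus {\bf O2} holds.

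{\em Exactness.} Every pair that has been discarded is satisfied on the current set $Z$. Without noise the minimum above is zero, so $\hat\theta(t)$ is consistent with all the data on $[0,t]$. This proves (i).

{\em Noise.} Write $\hat\theta=\hat\theta(T)$ and assume $\hat\theta\ne\theta$. The residuals at $\theta$ are at most $\bar v$, and hence so are those at $\hat\theta$. By \eqref{ie}, some $s\le T$ satisfies
$|H(a(s),\hat\theta)-H(a(s),\theta)|\ge2\gamma|\hat\theta-\theta|$.
The first list contains a pair $(a',y')$ from the cell of $a(s)$. By \eqref{cell} and the convexity of $\Omega$,
\[
\gamma|\hat\theta-\theta|\le|H(a',\hat\theta)-H(a',\theta)|\le2\bar v ,
\]
which proves (ii).
\end{proof}

\subsection{Deformations of the output level sets}

In this subsection and the next, Assumptions \ref{ass1} and \ref{ass2} are in force. A {\em word} is a finite, possibly empty, list of letters $(u_j,\sigma_j)$ with $u_j\in U$ and durations $\sigma_j>0$. It defines a piecewise constant input, whose {\em flow} is
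\[
g=e^{\sigma_Mf_{u_M}}\circ\cdots\circ e^{\sigma_1f_{u_1}} .
\]
The map $g:\rea^n\to\rea^n$ is an injective local diffeomorphism, jointly analytic in the state and the durations. With $\partial g$ its Jacobian, put $g^*X:=(\partial g)^{-1}(X\circ g)$, so that $(g'\circ g)^*=g^*g'^*$. Define
\[
\cals:=\mathrm{span}\{g^*f_u:\ u\in U,\ g\text{ the flow of a word}\}.
\]
Then $g^*\cals\subset\cals$ for every flow $g$. If $\cals$ is finite-dimensional, it is closed under pointwise limits. In that case $X\in\cals$ implies
$[f_u,X]=\frac{d}{dt}\big|_{t=0^+}(e^{tf_u})^*X\in\cals$, and so $\call\subset\cals$. Therefore
\begin{equation}
\label{sl}
\dim\cals<\infty\quad\Longrightarrow\quad\dim\call<\infty .
\end{equation}

A {\em probe} is a linear map from analytic vector fields to a Euclidean space that depends only on finitely many derivatives of the field at finitely many points.

\begin{lem}
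\label{lem2}
For every probe $\Lambda$ and every flow $g$, $\Lambda(g^*\cals)=\Lambda(\cals)$.
\end{lem}

\begin{proof}
The spaces $V_t:=\Lambda((e^{tf_u})^*\cals)$ are nonincreasing in $t\ge0$. Choose $X_1,\dots,X_r\in\cals$ whose images form a basis of $V_0$. Some $r\times r$ minor of the vectors $\Lambda((e^{tf_u})^*X_i)$ is nonzero at $t=0$. It is analytic in $t$, so it is nonzero for arbitrarily large $t$. Hence $V_t=V_0$ for all $t\ge0$. The general case follows by induction on the number of letters, because $\Lambda\circ g^*$ is again a probe.
\end{proof}

We call an analytic function $b$ {\em self-contained} if $db\wedge d(f_ub)\equiv0$ for all $u\in U$. Near any point where $db\ne0$, this means that $b$ obeys a scalar differential equation of its own.

\begin{lem}
\label{lem3}
If $\dim\call=\infty$, then $\rea^p$ has a basis of unit vectors $c_1,\dots,c_p$ such that none of the functions $b_i:=c_i^\top h$ is self-contained.
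\end{lem}

\begin{proof}
The vectors $c$ for which $c^\top h$ is self-contained are the common zeros of a family of quadratic forms. If this set is not $\rea^p$, its complement is a nonempty open cone and contains the required basis.

Suppose that it is $\rea^p$. Near a point where $dh_i\ne0$, all iterated derivatives $f_{u_1}\cdots f_{u_r}h_i$ are functions of $h_i$. Since the rank condition holds on an open dense set, $n$ of the components $h_i$ form a coordinate system on some open box. In these coordinates every nonzero vector is an eigenvector of the transposed Jacobian of $f_u$, so the Jacobian is $\lambda(x,u)I$. The $j$th component of $f_u$ then depends only on $x_j$, and its derivative is $\lambda(x,u)$ for every $j$. As $n\ge2$, $\lambda$ does not depend on $x$. All elements of $\call$ are thus affine on the box. By analyticity $\dim\call<\infty$, a contradiction.
\end{proof}

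The functions $b_i$ will be called {\em sensors}. Their iterated derivatives along the $f_u$ are derivatives of the functions $b_i\circ g$ with respect to the durations, taken at zero. Assumption \ref{ass2} and analyticity therefore give sensors $b_{i_j}$ and flows $g_j$ such that
\begin{equation}
\label{span}
d(b_{i_1}\circ g_1),\dots,d(b_{i_n}\circ g_n)\quad\text{are independent on an open dense set.}
\end{equation}

We now count the deformations of a level set. Let $\psi$ be a nonconstant analytic function on $\rea^n$. Let $\cald_\psi$ consist of the identity and all compositions of the operators
\[
(\partial_i\psi)\,\partial_j-(\partial_j\psi)\,\partial_i,\qquad 1\le i<j\le n.
\]
These operators commute with multiplication by $\psi$. Where $d\psi\ne0$, the displayed fields span the tangent spaces of the level sets of $\psi$. Define
\[
\kappa(\psi,x):=\mathrm{rank}\,\big[\,D(X\psi)(x)\,\big]_{D\in\cald_\psi,\,X\in\cals},\qquad\kappa(\psi):=\sup_x\kappa(\psi,x).
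\]
Both numbers may be infinite. They have three properties.
\begin{enumerate}[{\bf K1}]
\item For each finite $r\le\kappa(\psi)$, the set $\{x:\kappa(\psi,x)\ge r\}$ is open and dense. This is because the minors of the matrix are analytic.
\item If $d\psi(x)\ne0$, then $\kappa(\psi,x)$ is the dimension of the space of germs at $x$ of the functions $X\psi$, $X\in\cals$, restricted to the level set through $x$. Indeed, such a germ vanishes exactly when all its $\cald_\psi$-derivatives vanish at $x$.
\item $\kappa(b\circ g)\le\kappa(b)$ for every sensor $b$ and flow $g$. Indeed, by Lemma \ref{lem2} we may replace $\cals$ by $g^*\cals$ in the definition of $\kappa(b\circ g,x)$. Since $(g^*X)(b\circ g)=(Xb)\circ g$, property {\bf K2} gives $\kappa(b\circ g,x)=\kappa(b,g(x))$ wherever $d(b\circ g)\ne0$. By {\bf K1}, these points suffice to compute the supremum.
\end{enumerate}
When $\kappa(\psi)<\infty$, we call $x$ {\em regular for $\psi$} if $d\psi(x)\ne0$ and $\kappa(\psi,x)=\kappa(\psi)$. The regular points form an open dense set.

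\begin{lem}
\label{lem4}
Let $x$ be regular for $\psi$, and put $\ell:=d\psi(x)$. There is an integer $s\ge0$ with the following property. If the Taylor series of $X\in\cals$ at $x$ begins with a homogeneous term $P$ of degree $\nu\ge s$, then the polynomial $\ell(P)$ is divisible by $\ell^{\nu-s}$.
\end{lem}

\begin{proof}
Put $\kappa=\kappa(\psi)$. Choose a $\kappa\times\kappa$ minor that is nonzero at $x$, with rows $D_1,\dots,D_\kappa$. Let $s$ be the largest order of these operators, or $s=0$ if $\kappa=0$. All larger minors vanish identically. Hence, for each $D\in\cald_\psi$, there are functions $\lambda_j$, analytic near $x$ and independent of $X$, such that
\begin{equation}
\label{rel}
Dv=\sum_{j=1}^\kappa\lambda_j\,D_jv\qquad\text{for all }v=X\psi,\ X\in\cals .
\end{equation}

We may assume $\ell(P)\ne0$. Then $\ell(P)$ is the lowest term of $v=X\psi$ at $x$. Write $v=(\psi-\psi(x))^r\,\tilde v$ near $x$, where the analytic germ $\tilde v$ does not vanish identically on the level set through $x$. The operators in \eqref{rel} commute with the first factor. So $\tilde v$ satisfies \eqref{rel} off this level set, and by continuity also on it.

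If all $D_j\tilde v(x)$ were zero, then all $D\tilde v(x)$ would be zero, and $\tilde v$ would vanish on the level set near $x$. Hence $\tilde v$ vanishes at $x$ to order at most $s$. It follows that $r\ge\nu-s$, and $\ell^r$ divides the lowest term of $v$.
\end{proof}

The next lemma is the central step of the converse theorem.

\begin{lem}
\label{lem5}
If $\dim\call=\infty$, then $\kappa(b)=\infty$ for at least one sensor $b$.
\end{lem}

\begin{proof}
Suppose that all sensors have finite $\kappa$. With the notation of \eqref{span}, use Lemma \ref{lem3} to choose $u_j$ such that $db_{i_j}\wedge d(f_{u_j}b_{i_j})\not\equiv0$. Put
\[
\psi_{j,t}:=b_{i_j}\circ e^{tf_{u_j}}\circ g_j,\qquad 1\le j\le n,\quad t\ge0 .
\]
By {\bf K3}, each $\kappa(\psi_{j,t})$ is finite. By Baire's theorem there is a point $x$ at which the covectors $\ell_j(t):=d\psi_{j,t}(x)$ satisfy the following countably many open dense conditions:
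\begin{itemize}
\item $\ell_1(0),\dots,\ell_n(0)$ are independent;
\item $\ell_j(0)\wedge\dot\ell_j(0)\ne0$ for every $j$;
\item $x$ is regular for $\psi_{j,t}$, for every $j$ and every rational $t\ge0$.
\end{itemize}

Fix $j$ and write $\ell:=\ell_j(0)$. For all small $t>0$, the covector $\ell_j(t)$ is independent of $\ell$. The span of these covectors over the small rational $t>0$ is closed, so it contains their limit $\ell$. Thus
\begin{equation}
\label{circ}
\ell=\sum_{k=1}^K\beta_k\,l_k,\qquad l_k:=\ell_j(t_k),
\end{equation}
where each $t_k$ is rational and each $l_k$ is independent of $\ell$. Let $s$ be the largest of the integers given by Lemma \ref{lem4} for these $K+1$ functions.

Let $X\in\cals$ be nonzero, with lowest term $P$ of degree $\nu$ at $x$. We claim that
\begin{equation}
\label{claim}
\nu\ge s+K(s+1)\quad\Longrightarrow\quad\ell(P)=0 .
\end{equation}
By \eqref{circ} and Lemma \ref{lem4},
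\[
\ell(P)=\sum_{k=1}^K l_k^{\,\nu-s}\,Q_k
\]
with polynomials $Q_k$ of degree at most $s$. Choose vectors $e_k$ with $l_k(e_k)=0$ and $\ell(e_k)=1$. The constant coefficient operator $\prod_k\partial_{e_k}^{\,s+1}$ annihilates the right-hand side.

If $\ell(P)\ne0$, write $\ell(P)=\ell^rQ$ with $Q$ not divisible by $\ell$. Lemma \ref{lem4} gives $r\ge\nu-s\ge K(s+1)$. Moreover,
\[
\partial_{e_k}(\ell^rQ)=\ell^{r-1}\big(rQ+\ell\,\partial_{e_k}Q\big),
\]
and for $r\ge1$ the factor in parentheses is again not divisible by $\ell$. Applying this $K(s+1)$ times shows that the same operator does not annihilate $\ell(P)$. This contradiction proves \eqref{claim}.

Since $P\ne0$ and the $\ell_j(0)$ form a basis, \eqref{claim} for $j=1,\dots,n$ bounds $\nu$ independently of $X$. An element of $\cals$ is therefore determined by its Taylor polynomial of a fixed degree at $x$. So $\dim\cals<\infty$, and \eqref{sl} contradicts the hypothesis.
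\end{proof}

\subsection{Two runs that the observer cannot distinguish}

\begin{proof}[Proof of Proposition \ref{pro3}]
Let $b$ be a sensor with $\kappa(b)=\infty$. Fix $u_0\in U$, with $f_{u_0}=0$ if there is such a value.

{\em Step 1: a reference experiment with $n$ readings.} Put $\psi_1:=b$, $G_1:=e^{(W+2)f_{u_0}}$ and $O_1:=O\cap\{db\ne0\}$. Suppose that $k<n$ and that $d\psi_1,\dots,d\psi_k$ are independent on a nonempty open set $O_k\subset O$. The map $G_k$ is open, so it sends some point of $O_k$ into the dense set of \eqref{span}. Hence there are a sensor $b_i$ and a flow $g$ such that the differential of $\psi_{k+1}:=b_i\circ g\circ G_k$ is independent of the previous ones on a nonempty open set $O_{k+1}\subset O_k$. By continuity, the word of $g$ may be taken nonempty. Put $G_{k+1}:=g\circ G_k$.

This yields a piecewise constant input, equal to $u_0$ on $[0,W+2]$, and instants $t_1=0$ and $W+2<t_2<\dots<t_n$. The number $\psi_k(x(0))$ is the value of a sensor at $x(t_k)$. Continue the input with $u_0$ after $t_n$.

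Choose $0<\delta<\min\{d_M,\frac12\}$ with $2\delta<t_{k+1}-t_k$ for all $k$. To read the sensor $b_i$ at $t_k$, set
\[
\varphi(t)=t_k,\qquad C(t)=c_ic_i^\top\qquad\text{for }t\in[t_k,t_k+\delta].
\]
Let $\varphi$ return linearly to the value $t$ during $[t_k+\delta,t_k+2\delta]$, and put $\varphi(t)=t$ elsewhere. Put $C=0$ outside the reading intervals, and $T:=t_n+2\delta$.

If $f_{u_0}=0$, we take $\varphi(t)\equiv t$ instead, and insert the letter $(u_0,\delta)$ into the input at each $t_k$, $k\ge2$. The plant then stands still during each reading. This shifts the later instants and $T$, but changes none of the maps $\psi_k$.

{\em Step 2: a family of exciting experiments.} Let $w$ be a word with flow $g_w$ and total duration $|w|<1-\delta$. Replace the reference input on $(\delta,\delta+|w|]$ by $w$. The flow over $[0,1]$ becomes
\[
\Phi_w:=e^{(1-\delta-|w|)f_{u_0}}\circ g_w\circ e^{\delta f_{u_0}} .
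\]
Let $\Gamma:\rea^n\to\rea^{n-1}$ send $x(1)$ to the last $n-1$ readings. It does not depend on $w$. The vector of all readings is $\Psi_w(x(0))$, where $\Psi_w:=(b,\Gamma\circ\Phi_w)$.

For the empty word, $\Psi_\emptyset=(\psi_1,\dots,\psi_n)$ has an invertible Jacobian $J_0$ at a point of $O_n$. Choose a ball $\Omega_0\subset O_n$ about this point on which $\|J_0^{-1}\partial\Psi_\emptyset-I\|\le\frac14$. By Assumption \ref{ass1}, $g_w$ tends to the identity in $C^1$ on compact sets as $|w|\to0$, uniformly over all words. Hence there is a $\tau\in(0,1-\delta)$ such that
\[
\|J_0^{-1}\partial\Psi_w-I\|\le\tfrac12\quad\text{on }\Omega_0\text{ whenever }|w|<\tau .
\]
For these words and $\theta,\theta'\in\Omega_0$, the integral in \eqref{ie} equals
\[
\delta\,|\Psi_w(\theta)-\Psi_w(\theta')|^2\ge\rho\,|\theta-\theta'|^2,\qquad\rho:=\frac{\delta}{4\|J_0^{-1}\|^2}.
\]
All these experiments are thus $(\Omega_0,T,\rho)$-exciting. Nothing so far depends on $\Omega$ or $N$.

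{\em Step 3: a word with many independent effects.} Fix a ball $\Omega\subset\Omega_0$ and an order $N$. By {\bf K1} and {\bf K2}, there are $N+2$ functions $Xb$, $X\in\cals$, that are linearly independent on the part of some level set of $b$ inside $\Omega$. So there are interior points $z_1,\dots,z_{N+2}$ of $\Omega$, all with the same value of $b$, such that the probe
\[
\Lambda(X):=\big(Xb(z_1),\dots,Xb(z_{N+2})\big)
\]
maps $\cals$ onto $\rea^{N+2}$.

For a word $w$ with letters $(u_j,\sigma_j)$, $1\le j\le M$, let $\bar g_j$ be the flow of $(u_0,\delta)$ followed by the first $j$ letters. Put $Y_j:=\bar g_{j-1}^*f_{u_j}$. We claim that $w$ can be chosen with $|w|<\tau$ so that the vectors $\Lambda(Y_j)$ span $\rea^{N+2}$.

Start with the empty word, and suppose that the current span $V$ is a proper subspace. By Lemma \ref{lem2}, $\Lambda(\bar g_M^*\cals)=\rea^{N+2}$. Hence $\Lambda(\bar g_M^*g^*f_u)\notin V$ for some flow $g$ and some $u$. This vector is analytic in the durations of $g$, so these durations may be taken arbitrarily small. Append the word of $g$ and then a short letter with value $u$, keeping $|w|<\tau$. The earlier $Y_j$ are unchanged and $V$ grows. After finitely many repetitions the claim follows.

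{\em Step 4: different states with the same readings.} Keep the input values of this word, and let its vector of durations $\sigma$ vary near its nominal value $\sigma^\circ$. Write $\Phi_\sigma$ and $\Psi_\sigma$ for the corresponding maps. Differentiating the product of flows gives, at $\sigma^\circ$,
\[
(\partial\Phi_\sigma)^{-1}\frac{\partial\Phi_\sigma}{\partial\sigma_j}=Y_j-\bar g_M^*f_{u_0}=:\tilde Y_j .
\]
The same field is subtracted for every $j$, so the vectors $\Lambda(\tilde Y_j)$ have rank at least $N+1$.

By the implicit function theorem, for $\sigma$ near $\sigma^\circ$ there are points $z_l(\sigma)\in\Omega$, analytic in $\sigma$, with $z_l(\sigma^\circ)=z_l$ and
\begin{equation}
\label{same}
\Psi_\sigma(z_l(\sigma))=\Psi_{\sigma^\circ}(z_l).
\end{equation}
Let {\em run $(\sigma,l)$} be the exciting run with durations $\sigma$ and initial state $z_l(\sigma)$. Its state at time $1$ is $x_l(\sigma):=\Phi_\sigma(z_l(\sigma))$. Put
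\[
q_l(\sigma):=b\big(\Phi_{\sigma^\circ}^{-1}(x_l(\sigma))\big).
\]
The first component of \eqref{same} says that $b(z_l(\sigma))$ is constant. Therefore
\[
\frac{\partial q_l}{\partial\sigma_j}(\sigma^\circ)=\tilde Y_jb(z_l).
\]
After one suitable index $l$ is discarded, the remaining $q_l$ form a submersion $q$ from a neighborhood of $\sigma^\circ$ into $\rea^{N+1}$.

{\em Step 5: the memory of the observer.} Take any observer of order $N$ with window $W$, and put $s:=W+1<t_2$. The data on $[0,s]$ contain only the first reading, which is the same in all runs. So $\chi(s)$ depends on $\sigma$ but not on $l$. By {\bf O2} with $s_0=\delta$, it is continuous on a nonempty open set on which $q$ is a submersion.

Choose a continuous section of $q$, with values in this open set, over a small sphere in $\rea^{N+1}$. The Borsuk--Ulam theorem states that a continuous map from such a sphere to $\rea^N$ takes equal values at some pair of antipodal points. We obtain $\sigma$ and $\sigma'$ with the same $\chi(s)$ and with $q(\sigma)\ne q(\sigma')$. For some $l$ we then have $x_l(\sigma)\ne x_l(\sigma')$.

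Compare the runs $(\sigma,l)$ and $(\sigma',l)$. They have the same $\chi(s)$. By \eqref{same}, they also have the same data on $[s-W,\infty)=[1,\infty)$. By {\bf O1}, their estimates agree for all $t\ge s$. Their states differ at time $1$ and are driven by the same input afterwards, so they differ at all later times. Hence \eqref{concon} fails in at least one of the two runs. This proves (i).

If the continuity in {\bf O2} holds everywhere, the sphere and the section can be chosen independently of the observer. For an antipodal pair, consider the maximum over $l$ of the distance between the two states at time $T$. This is a positive continuous function on the sphere, and half of its minimum is the $\varepsilon$ of (ii).

Finally, if $f_{u_0}=0$, the runs have no delay, and the two states are distinct and constant after time $T$. The common estimate cannot converge to both. This proves (iii).
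\end{proof}

\section{Discussion}
\label{sec3}

To our knowledge, Proposition \ref{pro1} is the first necessary and sufficient condition for exact observation under IE that ranges over all observers of finite order in a class as wide as {\bf O1}--{\bf O2}. Once the rank condition holds, the answer does not depend on the output map $h$ or on the size of $d_M>0$. The following remarks relate the result to earlier work.

\begin{itemize}
\item The implication {\bf S2}$\Rightarrow${\bf S3} is classical \citep{LIE93,WEI64}. The main contribution is {\bf S1}$\Rightarrow${\bf S2}. It does not follow from the classical theory, because an observer is not asked to reproduce the flow. It may use measurements, and it has to follow only one trajectory.

\item Immersion into a state-affine system is governed by the finite dimension of the observation space \citep{FLI83}, and immersions have long been used to build observers and filters \citep{LEV86}. Such results describe when a particular model form is available. Case {\bf C4} below satisfies {\bf S1} although its observation space is infinite-dimensional.

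\item In stochastic filtering, finite-dimensional filters are studied through the estimation algebra \citep{BRO81}, which also yields nonexistence results \citep{HAZ83}. Proposition \ref{pro1} is a deterministic counterpart, with a different algebra.

\item The Luenberger observers of \citet{BER19} apply to very general systems with inputs. Their change of coordinates depends in general on the whole past input. Property {\bf O1} counts that dependence as memory, so there is no conflict with Proposition \ref{pro3}.

\item Several tools in the proofs are borrowed. Lemma \ref{lem5} is related to Lie's theorem that a scalar differential equation of order at least two has a finite-dimensional algebra of point symmetries \citep{OLV95}. Its elimination step follows Abel's method for functional equations, as used in web geometry \citep{PER15}. Step 3 adapts the accessibility argument of \citet{KRE74}. The Borsuk--Ulam theorem is a standard source of lower bounds for continuous encodings \citep{DEV89}. Keeping selected measurements is familiar from concurrent learning \citep{CHO10}.
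\end{itemize}

The necessity of {\bf S2} depends on the setting in the following ways.

\begin{itemize}
\item The condition $n\ge2$ is needed. For $n=1$ and $h(x)=x$, one reading gives the state, whatever $f$ is.

\item The proof uses isolated readings. They come from a delay that freezes $\varphi$, or from stopping the plant. If $\varphi(t)\equiv t$, the state of the pendulum in {\bf C3} can be obtained by differentiation on any interval where $C\ne0$.

\item For $p>1$, the proof reads one scalar sensor at a time. If only $C=0$ and $C=I$ were allowed, necessity would fail. For example, take $\dot x_1=x_2$, $\dot x_2=0$, $\dot x_3=-x_2x_3+u$ and $h=(x_1,x_3)$. Readings at two distinct instants give $x_2$ as a difference quotient, and hence the state. Yet $\call$ contains all the fields $x_2^k\partial_3$.

\item The experiments in Proposition \ref{pro3} stop being informative at time $T$. The proposition does not exclude convergence under persistent excitation.
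\end{itemize}

\section{Examples}
\label{sec4}

We apply the criterion in four cases. In {\bf C2}--{\bf C4} the set $U$ is a box with the origin in its interior. Assumption \ref{ass1} holds in every case.

\begin{enumerate}[{\bf C1}]
\item {\em State-affine systems.} For the model of \citep{BOB21b}, append the state of the parameter generator to $x$, and let $u$ list the known bounded coefficients. All the $f_u$ are affine, so $\dim\call\le n^2+n$, where $n$ is the augmented dimension. The coefficients may depend on the measured output, since Proposition \ref{pro2}(i) is a statement about each data record.

\item {\em Linear plants with unknown parameters.} Consider
\[
\dot z=A(\eta)z+B(\eta)u,\qquad\dot\eta=0,\qquad x=(z,\eta),
\]
with $A$ and $B$ analytic and any analytic output for which Assumption \ref{ass2} holds. The algebra $\call$ is spanned by the drift and by the columns of $A(\eta)^kB(\eta)$, $k\ge0$, viewed as fields in the $z$ directions. Multiplication by $A(\eta)$ is a real linear operator on the span of these columns. Hence this span is finite-dimensional exactly when
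\[
\pi(A(\eta))B(\eta)\equiv0
\]
for some nonzero polynomial $\pi$ with constant coefficients. Consequently, {\em {\bf S1} holds if and only if the eigenvalues of the controllable part of $(A(\eta),B(\eta))$ lie in a finite set independent of $\eta$.}

Unknown input gains and unknown frequencies of a disturbance generator are thus admissible. In contrast, {\bf S1} fails already for $\dot z=-\eta z+u$ with $h=z$.

\item {\em The forced pendulum.} Let $\dot x_1=x_2$, $\dot x_2=-\sin x_1+u$ and $h=x_1$, so that Assumption \ref{ass2} holds. With $f_0=x_2\partial_1-\sin x_1\,\partial_2$, the algebra $\call$ contains $\partial_2$, $[\partial_2,f_0]=\partial_1$ and $[f_0,\partial_1]=\cos x_1\,\partial_2$. For every function $G(x_1)$,
\[
\big[\cos x_1\,\partial_2,[f_0,G\,\partial_2]\big]=(G\cos x_1)'\,\partial_2 .
\]
This operation raises the degree of a trigonometric polynomial by one. So $\dim\call=\infty$ and {\bf S1} fails. The pendulum is linear up to injection of its {\em undelayed} output. It is therefore essential in \citep{BOB21b} that the coefficients depend on the signal actually measured.

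The system $\dot x=u_1f_0+u_2\partial_2$ has the same algebra and can be stopped. By Proposition \ref{pro3}(iii), even asymptotic convergence under IE cannot be guaranteed for it, with no delay present.

\item {\em A unicycle in a known field.} Let
\[
\dot x_1=u_1\cos x_3,\qquad\dot x_2=u_1\sin x_3,\qquad\dot x_3=u_2 .
\]
Here $\dim\call=3$, so Proposition \ref{pro2} applies for every analytic $h$. For $h=\exp(-x_1^2-2x_2^2)$, the iterated derivatives along the first field restrict on $x_3=0$ to the linearly independent functions $\partial_1^kh$. The observation space is infinite-dimensional, but exact observers of finite order exist.
\end{enumerate}

\section{Conclusions and Future Research}
\label{sec5}

We have characterized the systems \eqref{sys}, under Assumptions \ref{ass1} and \ref{ass2}, whose state can be recovered exactly from one exciting interval by observers satisfying {\bf O1} and {\bf O2}. They are the systems with a finite-dimensional Lie algebra, and for all of them a PEBO solves the problem. For every other such system, the problem fails on suitable arbitrarily small balls of initial states, whatever the order of the observer.

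The observer of Proposition \ref{pro2} establishes existence and is not claimed to be efficient. It solves a nonconvex minimization, and its order depends on $\Omega$, $T$ and $\rho$. It remains open when the order can be made independent of these data, and when the stored lists can be replaced by a smooth estimator such as DREM. Another open question is how fast the error bound $\varepsilon$ of Proposition \ref{pro3}(ii) must decay as $N$ grows.

\end{document}
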